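# Minimax Plug-in Neyman-Pearson Classification at All Levels, with Densities That May Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman-Pearson (NP) classifier must keep its type I error below a level $\alpha$ with high probability, and is then judged by its excess type II error. Tong (2013) bounded this excess for Hölder densities under a margin assumption, a detection condition and a positive lower bound on the class 0 density. We remove the last two assumptions and determine the minimax excess up to constants, as a function of both sample sizes, the level and the confidence. One plug-in score attains it at every level, adaptively to the two smoothness indices and the margin exponent, with no logarithmic loss. A consequence is that consistency needs far more than $\alpha^{-(1+d/\beta)}$ class 0 observations when that density is $\beta$-smooth in dimension $d$, although order $1/\alpha$ suffices for type I error control. In the original model, where the density is bounded below, we also sharpen Tong's bound and prove a matching lower bound when the product of the smoothness and margin exponents is less than $d$.

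**Keywords:** Neyman-Pearson paradigm, plug-in approach, minimax rate, adaptive estimation, anomaly detection

## 1. Introduction

In screening and anomaly detection, one kind of error has a prescribed and often very small tolerance. This paper studies how much power is lost when a classifier that respects the tolerance has to be learned from data.

### 1.1 Neyman-Pearson Paradigm

Let the two classes have laws $P_0,P_1$ with densities $p_0,p_1$ on $[0,1]^d$. The classifier that predicts class 1 on a set $G$ has type I error $P_0(G)$ and type II error $1-P_1(G)$. The oracle region $G^*$ maximizes $P_1(G)$ subject to $P_0(G)\le\alpha$. The *excess type II error* of $G$ is
$$\mathcal E(G)=P_1(G^*)-P_1(G).$$

Cannon et al. (2002) and Scott and Nowak (2005) analyzed empirical risk minimization with a relaxed constraint. Rigollet and Tong (2011) required that $P_0(\hat G)\le\alpha$ itself hold with high probability, and we adopt their requirement. Kalan and Kpotufe (2024) characterized distribution-free rates relative to a fixed VC class.

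### 1.2 Earlier Work on the Plug-in Approach

A plug-in classifier thresholds an estimate of $r=p_1/p_0$. Theorem 2 of Tong (2013) assumes $\beta$-Hölder densities, $p_0\ge\mu>0$, and a margin assumption of order $\gamma$. It also assumes a *detection condition* of order $\underline\gamma$, which bounds from below the mass near the oracle threshold. With $2n$ observations from class 0, $m$ from class 1, and $n,m\ge1/\delta$, it gives with probability $1-3\delta$
$$\mathcal E(\hat G)\lesssim\Big(\frac{\log n}{n}\Big)^{\min\left(\frac12,\ \frac{1+\gamma}{2\underline\gamma},\ \frac{\beta(1+\gamma)}{2\beta+d}\right)}+\Big(\frac{\log m}{m}\Big)^{\frac{\beta(1+\gamma)}{2\beta+d}}.\tag{1}$$

Zhao et al. (2016) chose the threshold by an order statistic and made the detection condition one-sided. Tong, Feng and Li (2018) developed this threshold into an algorithm for general scores, which needs about $\alpha^{-1}\log(1/\delta)$ class 0 observations. Gruffaz et al. (2026) use extreme value assumptions to control the prioritized error at smaller levels. Lei (2014) and Scott (2019) treat related criteria under conditions of detection type.

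The closest minimax result we know is that of Chzhen, Denis and Hebiri (2021), on set-valued classification with a prescribed expected size. Without a detection condition, they obtain the rate of Audibert and Tsybakov (2007) plus a parametric term, up to logarithms. Their constraint is fixed, it is met only approximately, and their feature density is bounded below.

### 1.3 Small Levels and Anomaly Detection

If $p_0\ge\mu$, every level $\alpha$ classifier has power at most $\alpha\|p_1\|_\infty/\mu$. The assumption thus excludes the case in which anomaly detection works well, where anomalies fall in regions that normal data rarely visit. Our main result dispenses with it.

Let $p_i$ have smoothness $\beta_i$. For fixed $\alpha$, Theorems 1 and 3 show that the minimax excess is of order
$$\sqrt{\frac{\log(1/\delta)}n}+n^{-\frac{(1+\gamma)\beta_0}{(2+\gamma)\beta_0+(1+\gamma)d}}+m^{-\frac{(1+\gamma)\beta_1}{(2+\gamma)\beta_1+(1+\gamma)d}}.\tag{2}$$
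They also give its exact dependence on $\alpha$ and on the size of the likelihood ratio. In particular, for fixed $\delta$ the minimax excess tends to zero if and only if
$$m\to\infty\quad\text{and}\quad n\alpha^{1+d/\beta_0}\to\infty.\tag{3}$$
The upper bound holds for every $\gamma\ge0$. The lower bound holds when $\gamma(\beta_i\wedge1)\le1$ for both classes, so it covers all smoothness indices when $\gamma\le1$.

For the model of (1), without the detection condition, Theorem 2 gives a bound that is never of larger order than (1). Theorem 3 shows that it is optimal uniformly in $\alpha$ when $\beta\gamma<d$. For fixed $\alpha$ it then equals
$$\sqrt{\log(1/\delta)/n}+(n\wedge m)^{-\beta(1+\gamma)/(2\beta+d)}$$
up to constants. We do not prove optimality in that model when $\beta\gamma\ge d$.

Section 2 defines the models. Section 3 constructs the classifiers and proves the upper bounds, and Section 4 proves the lower bounds. Two lemmas on density estimation are in the Appendix.

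## 2. Notations and Definitions

We observe independent i.i.d. samples $\mathcal S_0,\tilde{\mathcal S}_0$ of size $n$ from $P_0$, and $\mathcal S_1$ of size $m$ from $P_1$. Throughout,
$$0<\alpha<1,\qquad 0<\delta<1/3,\qquad n,m\ge1/\delta,\qquad \Lambda=\log(1/\delta),\qquad w=\sqrt{\frac{\Lambda}{n\alpha}}.$$

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The norm $\|f\|_\beta$ is the maximum of the sup norms of the derivatives of order at most $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder constants of those of order $\lfloor\beta\rfloor$. For densities, this is the smoothness notion of Tong (2013), up to rescaling the cube and changing constants. Put $s(\beta)=\beta/(2\beta+d)$ and $s_i=s(\beta_i)$.

A number $\tau\ge0$ is an *oracle threshold* if $P_0(r>\tau)\le\alpha\le P_0(r\ge\tau)$. Since $P_0$ has no atoms, the Neyman-Pearson Lemma provides an oracle region with
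$$\{p_1>\tau p_0\}\subset G^*\subset\{p_1\ge\tau p_0\},\qquad P_0(G^*)=\alpha.$$

**Condition 1.** *The densities satisfy $\|p_i\|_{\beta_i}\le L$ for $i=0,1$, and some oracle threshold $\tau$ satisfies*
$$P_0(|r-\tau|\le z)\le C_0z^\gamma\quad\text{for all }z>0.$$

The displayed inequality is the margin assumption (Polonik, 1995; Mammen and Tsybakov, 1999). It is vacuous when $\gamma=0$ and $C_0\ge1$.

**Definition 1.** *For $1\le T\le2/\alpha$, let $\mathcal A_T$ be the set of pairs that satisfy Condition 1 and $P_0(r>T)\le\alpha/2$. For $\mu>0$, let $\mathcal B_\mu$ be the set of pairs that satisfy Condition 1 with $\beta_0=\beta_1=\beta$ and have $p_0\ge\mu$.*

*For a set $\mathcal P$ of pairs, the minimax excess $\mathcal M(\mathcal P)$ is the infimum of all $x$ for which some procedure $\hat G$ satisfies*
$$\mathbb P\big(P_0(\hat G)\le\alpha,\ \mathcal E(\hat G)\le x\big)\ge1-3\delta\quad\text{for every pair in }\mathcal P.$$

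By Markov's inequality, $\mathcal A_{2/\alpha}$ contains every pair that satisfies Condition 1. Smaller values of $T$ describe subclasses with faster rates. On $\mathcal A_T$ we have $\tau\le T$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,L,\gamma,C_0,\mu$, the smoothness indices and the interval $I$ below. They never depend on $n,m,\alpha,\delta$ or $T$.

## 3. Plug-in Based on an Estimated Density Ratio

### 3.1 Choice of the Threshold

Let $\hat r\ge0$ be a score computed from $\mathcal S_0$ and $\mathcal S_1$. Write $x\succeq x'$ if $(\hat r(x),x_1)\ge(\hat r(x'),x_1')$ in lexicographic order, so that the first coordinate breaks ties. Call $G$ an *upper set* if $x\succeq x'\in G$ implies $x\in G$.

Upper sets are nested. Each class of tied points is Lebesgue null, so $U(x)=P_0\{x':x'\succeq x\}$ is uniformly distributed under $P_0$. Hence $G_a=\{U\le a\}$ is an upper set with $P_0(G_a)=a$.

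The following rule is the order statistic threshold of Zhao et al. (2016) and Tong, Feng and Li (2018), with an explicit rank.

**Definition 2.** *If $w>1/16$, set $\hat G=\emptyset$. Otherwise let $k=\lceil n\alpha(1-\sqrt2w)\rceil$, let $X_{(k)}$ be the $k$th highest point of $\tilde{\mathcal S}_0$, and set $\hat G=\{x:x\succeq X_{(k)}\}$.*

**Proposition 1.** *For any densities, $P_0(\hat G)\le\alpha$ with probability at least $1-\delta$. If $w\le1/16$, then $\hat G\supset G_{\alpha(1-4w)}$ with probability at least $1-\delta$.*

**Proof.** Assume $w\le1/16$ and condition on the score. Then $P_0(\hat G)$ is the $k$th smallest of $n$ independent uniform variables. By Chernoff's bound, it exceeds $\alpha$ with probability
$$\mathbb P(\mathrm{Bin}(n,\alpha)\le k-1)\le e^{-n\alpha w^2}=\delta.$$
For $\alpha'=\alpha(1-4w)$ we have
$$k-n\alpha'\ge(4-\sqrt2)\sqrt{n\alpha\Lambda}\ge\sqrt{2n\alpha\Lambda}+2\Lambda/3.$$
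Bernstein's inequality gives $\mathbb P(\mathrm{Bin}(n,\alpha')\ge k)\le\delta$. Outside this event $P_0(\hat G)>\alpha'$, and nestedness gives the inclusion. ∎

The next lemma replaces the detection condition. It does not require the estimated threshold to be close to $\tau$. Identity (4) appears in Tong (2013). Comparing level sets of equal mass is a familiar device in mass-constrained classification (Clémençon and Vayatis, 2007; Chzhen, Denis and Hebiri, 2021).

**Lemma 1.** *Let $P_0(G)\le\alpha$, $\Delta=G\triangle G^*$ and $D(G)=\int_\Delta|p_1-\tau p_0|$. Then*
$$\mathcal E(G)=D(G)+\tau(\alpha-P_0(G)).\tag{4}$$
*If $\hat\tau\ge0$ and $f_1-\hat\tau f_0$ is nonnegative on $G$ and nonpositive off $G$, then*
$$\mathcal E(G)\le\int_\Delta|f_1-p_1|+\hat\tau\int_\Delta|f_0-p_0|+\hat\tau(\alpha-P_0(G)).\tag{5}$$
*Under Condition 1, $P_0(\Delta)\lesssim\alpha\wedge\mathcal E(G)^{\gamma/(1+\gamma)}$.*

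**Proof.** For every real $c$,
$$\mathcal E(G)=\int(\mathbb 1_{G^*}-\mathbb 1_G)(p_1-cp_0)+c(\alpha-P_0(G)).$$
Taking $c=\tau$ gives (4). Taking $c=\hat\tau$ and using $\int(\mathbb 1_{G^*}-\mathbb 1_G)(f_1-\hat\tau f_0)\le0$ gives (5). Finally, $P_0(\Delta)\le2\alpha$ and $P_0(\Delta)\le C_0z^\gamma+D(G)/z$. Optimize over $z$ and use $D(G)\le\mathcal E(G)$. ∎

Zhao et al. (2016, Section 2.1) argue that some detection condition is necessary. Their argument supposes $P_0(\tau\le r\le\tau+z)=0$ while $P_1(\tau<r<\tau+z/2)>0$. The latter probability is the integral of $r$ over a $P_0$-null set, so this situation cannot occur.

### 3.2 Class 0 Density Allowed to Vanish

Fix a compact interval $I\subset(0,\infty)$ that contains $\beta_0$ and $\beta_1$. Let $\hat p_0,\hat p_1$ be the positive estimators of Lemma 2, computed from $\mathcal S_0,\mathcal S_1$, and put $\hat r=\hat p_1/\hat p_0$. Apart from the data, this score uses only $I$ and $L$. Define
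$$\varepsilon_0=Tn^{-s_0},\qquad \varepsilon_1=(T/m)^{s_1},\qquad \psi_i=\min\Big\{\alpha^{s_i}\varepsilon_i,\ \varepsilon_i^{\frac{1+\gamma}{1+\gamma-\gamma s_i}}\Big\},$$
$$\Psi_T=T\sqrt{\alpha\Lambda/n}+\psi_0+\psi_1.$$

**Theorem 1.** *Let $\hat G$ be given by Definition 2 with this score. There is a constant $c>0$ such that, if $\Psi_T\le cT\alpha$, then for every pair in $\mathcal A_T$, with probability at least $1-3\delta$,*
$$P_0(\hat G)\le\alpha\quad\text{and}\quad\mathcal E(\hat G)\lesssim\Psi_T.$$
*Under Condition 1 alone, the same conclusion holds with the bound $1\wedge\Psi_{2/\alpha}$, with no restriction on $\Psi_{2/\alpha}$.*

**Proof.** The second assertion follows from the first, since $\mathcal E\le1$. For the first, take $c\le1/16$, so that $w\le1/16$. Put
$$\nu_0=Tn^{-s_0/(1-s_0)},\qquad \nu_1=m^{-s_1/(1-s_1)}.$$
By Lemma 2, with probability at least $1-\delta$, all measurable sets $A$ satisfy
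$$T\int_A|\hat p_0-p_0|+\int_A|\hat p_1-p_1|\lesssim\varepsilon_0P_0(A)^{s_0}+(P_1(A)/m)^{s_1}+\nu_0+\nu_1.\tag{6}$$
We work on this event. By Proposition 1, it suffices to bound $\mathcal E=\mathcal E(G)$ for $G=G_{\alpha(1-4w)}$.

We begin with two numerical facts. Write
$$\psi_i=\varepsilon_ia_i^{s_i},\qquad a_i=\alpha\wedge\varepsilon_i^{\gamma/(1+\gamma-\gamma s_i)}.\tag{7}$$
Then $\psi_i\le Ta_i$. Indeed, this follows from the hypothesis if $a_i=\alpha$. Otherwise $\gamma>0$ and $\psi_i=a_i^{1+1/\gamma}\le a_i$. The positive solution of $\varepsilon_ia^{s_i}=Ta$ is $a=\nu_i/T$, so $a_i\ge\nu_i/T$. It follows that
$$\nu_i\le\psi_i,\qquad \frac{\varepsilon_i\alpha^{s_i}}{T\alpha}=\Big(\frac{\psi_i}{T\alpha}\Big)^{1-s_i}\Big(\frac{\psi_i}{Ta_i}\Big)^{s_i}\le\sqrt c.\tag{8}$$

Next we bound $\hat\tau=\inf_G\hat r$. The set $A=G\cap\{p_1\le Tp_0\}$ has $\alpha/4\le P_0(A)\le\alpha$ and $P_1(A)\le T\alpha$. By (8), the left side of (6) is at most $T\alpha/8$ when $c$ is small. Therefore
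$$\hat\tau\,\alpha/8\le\hat\tau\int_A\hat p_0\le\int_A\hat p_1\le2T\alpha,$$
and $\hat\tau\le16T$.

Now apply (5) with $f_i=\hat p_i$, and (6) with $A=\Delta$. We have $P_1(\Delta)\le\tau P_0(\Delta)+D(G)\le TP_0(\Delta)+\mathcal E$. With the last part of Lemma 1, this yields
$$\mathcal E\lesssim\sum_{i=0,1}\varepsilon_i\big(\alpha\wedge\mathcal E^{\gamma/(1+\gamma)}\big)^{s_i}+(\mathcal E/m)^{s_1}+\nu_0+\nu_1+T\alpha w.$$
Consider the largest term on the right. If it is the $i$th term of the sum, solving for $\mathcal E$ gives $\mathcal E\lesssim\psi_i$. If it is $(\mathcal E/m)^{s_1}$, then $\mathcal E\lesssim\nu_1\le\psi_1$. Each remaining term is at most $\Psi_T$. ∎

For fixed $\alpha$, $\Psi_{2/\alpha}$ has the order (2). For varying $\alpha$ and $T=2/\alpha$,
$$\alpha^{s_0}\varepsilon_0=2\big(n\alpha^{1+d/\beta_0}\big)^{-s_0},\qquad\alpha^{s_1}\varepsilon_1=(2/m)^{s_1},$$
which together with Theorem 3 gives (3). The effective class 0 sample size has a simple interpretation. Where $p_0$ is of order $\alpha$, it can change by a constant factor within distance $\alpha^{1/\beta_0}$. A cube of that width holds about $n\alpha^{1+d/\beta_0}$ observations.

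The estimator of Lemma 2 searches over large finite sets, and we make no claim of computational efficiency for it.

### 3.3 Class 0 Density Bounded Below

We turn to $\mathcal B_\mu$, which contains the model of (1). Put $N=n\wedge m$, $s=s(\beta)$ and
$$\ell_0=\log\Big(e+N\wedge\frac{N^{-s\gamma}}\alpha\Big),\qquad\ell=\ell_0+\Lambda\,\mathbb 1(\beta\gamma\ge d),$$
$$t=(\ell/N)^s,\qquad\bar w=w\wedge(\Lambda/n)^s.$$
Note that $1\le\ell\le N$. Apply the estimator of Lemma 3, with parameters $(N,\ell)$, to $N$ points from each of $\mathcal S_0$ and $\mathcal S_1$. Use the score $\hat r=(\hat p_1\vee0)/(\hat p_0\vee\mu)$.

If $\bar w=w$, take $\hat G$ from Definition 2. Otherwise the level is so small that smoothing calibrates better than counting, and we use the next rule. Its type I error guarantee relies on the model, unlike that of Proposition 1.

**Definition 3.** *Let $\tilde p_0$ be the estimator of Lemma 3 computed from $\tilde{\mathcal S}_0$ with parameters $(n,\Lambda)$, and let $A_0$ be the constant in that lemma. Put $A_1=3A_0/\mu$ and $\tilde P(G)=\int_G(\tilde p_0\vee\mu)$. Let $\hat G$ be an upper set with $\tilde P(\hat G)=\alpha(1-A_1\bar w)$. Set $\hat G=\emptyset$ if there is none, or if $2A_1\bar w\ge1$.*

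**Theorem 2.** *For every pair in $\mathcal B_\mu$, with probability at least $1-3\delta$,*
$$P_0(\hat G)\le\alpha\quad\text{and}\quad\mathcal E(\hat G)\lesssim\alpha\bar w+t\,(\alpha\wedge t^\gamma).$$

**Proof.** Since $r\le L/\mu$, we have $\mathcal E(\emptyset)\lesssim\alpha$. This covers the cases where $\hat G$ is set to $\emptyset$ because $\bar w$ is large.

Consider Definition 3 with $2A_1\bar w<1$. Lemma 3 gives $\mathbb E(|\tilde p_0(x)-p_0(x)|-A_0\bar w)_+\le A_0\bar w\delta$ for every $x$. By Markov's inequality, any fixed set $G$ of positive volume satisfies, with probability at least $1-\delta$,
$$|\tilde P(G)-P_0(G)|\le2A_0\bar w\,\mathrm{vol}(G)<A_1\bar wP_0(G).$$
Conditionally on the score, apply this to $G_\alpha$ and to $G_{\alpha'}$, where $\alpha'=\alpha(1-2A_1\bar w)$. We obtain $\tilde P(G_{\alpha'})<\alpha(1-A_1\bar w)<\tilde P(G_\alpha)$. So the upper set $\hat G$ exists and $G_{\alpha'}\subset\hat G\subset G_\alpha$.

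Together with Proposition 1 and $r\le L/\mu$, this shows that under either rule, with probability at least $1-2\delta$,
$$P_0(\hat G)\le\alpha\quad\text{and}\quad\mathcal E(\hat G)\le\mathcal E(G_\alpha)+C\alpha\bar w.$$
It remains to prove $\mathcal E(G_\alpha)\lesssim t(\alpha\wedge t^\gamma)$ with probability at least $1-\delta$.

Let $\theta=(d-\beta\gamma)/(2\beta+d)$ if $\beta\gamma<d$, and $\theta=1$ otherwise. Put $M=(2d+4)/\theta$. We have
$$|\hat r-r|\le|\hat p_1-p_1|/\mu+L|\hat p_0-p_0|/\mu^2.$$
By Lemma 3, there is therefore $t'\asymp t$ such that, for every cell $Q$ of the partition, the variable $\zeta_Q=(\sup_Q|\hat r-r|-Mt')_+$ satisfies
$$\mathbb P(\zeta_Q>t'y)\le e^{-M\ell-y},\qquad y\ge0.\tag{9}$$

Apply Lemma 1 with $f_0=p_0$, $f_1=\hat rp_0$ and $\hat\tau=\inf_{G_\alpha}\hat r$. It gives
$$\mathcal E(G_\alpha)=\int_\Delta|r-\tau|\,dP_0\le\int_\Delta|\hat r-r|\,dP_0.$$
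Consequently
$$\mathcal E(G_\alpha)\le\int_\Delta\big(2|\hat r-r|-|r-\tau|\big)dP_0\le\int_\Delta\big(2Mt'-\tfrac12|r-\tau|\big)_+dP_0+Y,$$
where
$$Y=\sum_QY_Q,\qquad Y_Q=\int_Q\big(2\zeta_Q-\tfrac12|r-\tau|\big)_+dP_0.$$
The integral over $\Delta$ is $\lesssim t(\alpha\wedge t^\gamma)$, by $P_0(\Delta)\le2\alpha$ and the margin assumption. We bound $Y$ in three cases. The cells have side $h$, and there are at most $2^dN\le N^{d+1}$ of them.

*Case 1: $\ell_0\ge(\theta/2)\log N$.* By (9) and a union bound, all $\zeta_Q$ vanish with probability at least $1-1/N\ge1-\delta$. Then $Y=0$.

Outside Case 1, $N^{-s\gamma}/\alpha\le e^{\ell_0}<N^{\theta/2}$. Hence $t^\gamma\lesssim\alpha e^{2\ell}$ and $\alpha\wedge t^\gamma\ge N^{-s\gamma-\theta/2}$. Integrating (9) and using the margin assumption,
$$\mathbb EY\le2t'e^{-M\ell}\int e^{-|r-\tau|/(4t')}dP_0\lesssim t^{1+\gamma}e^{-M\ell}\lesssim t(\alpha\wedge t^\gamma)e^{-\ell}.\tag{10}$$

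*Case 2: Case 1 fails and $\beta\gamma\ge d$.* Here $e^{-\ell}\le\delta$, so Markov's inequality suffices.

*Case 3: Case 1 fails and $\beta\gamma<d$.* Temporarily replace the training samples by independent Poisson processes with intensities $Np_0$ and $Np_1$. Then (9) and (10) remain valid, and the $Y_Q$ are independent.

By (9), outside an event of probability $N^{-5}$, every $Y_Q$ is at most $V=2L(d+6)h^dt'\log N$. By independence,
$$\mathbb E\exp\Big(\sum_Q(Y_Q\wedge V)/V\Big)\le\exp(2\,\mathbb EY/V).$$
Thus $Y\le2\,\mathbb EY+5V\log N$ except with probability $2N^{-5}$. Since $h^d\lesssim N^{-s\gamma-\theta}\log N$, this bound is $\lesssim t(\alpha\wedge t^\gamma)$.

With probability at least $1/(e^2N)$ both processes have exactly $N$ points, and conditionally on this event they have the law of the original samples. The failure probability for the original samples is therefore at most $2e^2N^{-4}\le1/N\le\delta$. ∎

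Since $\Lambda\le\log n$ and $\ell\lesssim\log N$, Theorem 2 attains the rate (1) with the entry involving $\underline\gamma$ deleted. When $\alpha$ is fixed and $\beta\gamma<d$, $\ell$ is bounded, so the nonparametric logarithms disappear for all $\delta\ge1/N$. Theorem 2 also gives $\mathcal E(\hat G)\lesssim\alpha(\log N/N)^s$ at every level, even when $\alpha\ll1/n$. In contrast with (3), small levels impose no sample size requirement in this model.

## 4. Minimax Lower Bounds

**Theorem 3.** *Let $\alpha\le1/2$, $\delta\le1/20$, $\beta=\beta_0\vee\beta_1$ and $\gamma(\beta\wedge1)\le1$. Suppose that $L$ and $C_0$ exceed constants depending only on $d,\beta_0,\beta_1,\gamma$ and, in part (ii), on $\mu$.*

*(i) If $32\wedge(2/\alpha)\le T\le2/\alpha$, then $\mathcal M(\mathcal A_T)\gtrsim\Psi_T\wedge T\alpha$. In particular, $\mathcal M(\mathcal A_{2/\alpha})\asymp1\wedge\Psi_{2/\alpha}$.*

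*(ii) If $\mu\le1/4$ and $\beta\gamma<d$, then $\mathcal M(\mathcal B_\mu)\asymp\alpha\bar w+t(\alpha\wedge t^\gamma)$.*

The restriction $\gamma(\beta\wedge1)\le1$ is the usual one for a Hölder function that crosses its threshold inside a region of positive density (Audibert and Tsybakov, 2007, Section 3).

Only the lower bounds remain to be proved. We treat each term separately, using two standard inequalities (Tsybakov, 2009, Chapter 2).

- *Bretagnolle-Huber:* $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P',\mathbb P)}$ for every event $E$.
- *Fano:* if $K\ge16$ laws have pairwise Kullback-Leibler divergences at most $\frac14\log K$, then every rule for identifying the true law has average error probability at least $1/2$.

In part (ii) we set $T=1$. Constants in this section do not depend on $L$ or $C_0$.

### 4.1 A Family of Densities with Exact Level $\alpha$

Fix a smooth nonincreasing function $\chi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. For $y,y'\ge0$ and $0\le\rho'\le\rho\le1$, put
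$$S(y',y)=\mathrm{sgn}(y'-y)\,\big|y'^{\,\beta\vee1}-y^{\beta\vee1}\big|^{\beta\wedge1},$$
$$b(y)=b_{\rho,\rho'}(y)=\chi(y)\big\{1+c_0[S(\rho,y)+S(\rho',y)-S(\rho',\rho)]\big\}.$$
Choose $c_0\le1/4$ so that the expression in braces lies in $[3/4,5/4]$ for $y\le3$. Then $b(\rho)=1$, and $x\mapsto b(|x|)$ has bounded $\beta$-norm, uniformly in $\rho,\rho'$.

Both $S(\rho,\cdot)$ and $S(\rho',\cdot)$ decrease. So for $y_0\in\{\rho,\rho'\}$ and $y\le3$,
$$\mathrm{sgn}(b(y)-b(y_0))=\mathrm{sgn}(y_0-y),\qquad|b(y)-b(y_0)|\ge c_0|S(y_0,y)|.\tag{11}$$
Provided that $\beta\gamma\le d$ or $y_0\gtrsim1$, it follows that
$$\mathrm{vol}\{|x|\le3:|b(|x|)-b(y_0)|\le z\}\lesssim z^\gamma.\tag{12}$$
Indeed, for $z\le1$ the volume is $\lesssim z^{1/\beta}$ when $\beta\le1$. When $\beta>1$ it is $\lesssim z^{1\wedge(d/\beta)}$, and it is $\lesssim z$ if also $y_0\gtrsim1$.

Fix disjoint balls $\Omega_1,\Omega_2,\Omega_3$ of radius $1/10$ inside the cube, with centers $z_1,z_2,z_3$, and write $y=30|x-z_1|$. Let $\omega_1,\omega_3$ be fixed smooth probability densities supported in $\{y\le1/2\}$ and $\Omega_3$ respectively. Our pairs have the form
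$$p_0=q+\lambda_1\omega_1+\lambda_3\omega_3,\qquad p_1=\tau(gp_0+\kappa\omega_3),\qquad\kappa=\frac2T\wedge\frac1{16}.\tag{13}$$
Here $0<q\le\alpha/2$ in part (i), and $q=3\mu/2$ in part (ii). The function $g$ takes values in $[0,5/4]$, equals $b_{\rho,\rho'}(y)$ on $\Omega_1$, and vanishes outside $\Omega_1\cup\Omega_2$. Unless stated otherwise, $\rho'=\rho$. The constants $\lambda_3$ and $\tau$ normalize the densities. In Section 4.3 we will also lower $p_0$ on parts of $\Omega_2$, keeping it at least $2q/3$.

Suppose the construction on $\Omega_2$ is given, with $\alpha_2=P_0(\Omega_2\cap\{g>1\})\le\alpha$. Increase $\rho$ from 0 to 1 with $\lambda_1=0$, and then increase $\lambda_1$, stopping when $P_0(y<\rho)=\alpha-\alpha_2$. In part (i), $q\le\alpha/2$ forces $\rho=1$.

The resulting pair has the following properties.

- We have $\lambda_1\le\alpha$, $\lambda_3\ge1/8$ and $\int gp_0\lesssim1/T$. Hence $\tau\asymp T$.
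- We have $r=\tau g$ off $\Omega_3$ and $r\le\tau/2$ on $\Omega_3$. Hence $P_0(r>\tau)=\alpha$.
- In part (i), either $T\ge32$ and $r\le5\tau/4\le5/(4\kappa)\le T$, or $T=2/\alpha$. In both cases $P_0(r>T)\le\alpha/2$. In part (ii), $p_0\ge\mu$.
- Off $\Omega_2$ the Hölder norms are bounded, because $T(q+\lambda_1)\lesssim1$. The contribution of that region to the margin probability is controlled by (12).

The pair therefore belongs to the model as soon as its Hölder norms on $\Omega_2$ are bounded and
$$P_0(\Omega_2\cap\{|g-1|\le z\})\lesssim(Tz)^\gamma,\qquad0<z<1/2.\tag{14}$$
Deviations of $r$ from $\tau$ of size at least $\tau/2\gtrsim1$ are covered by taking $C_0$ large.

### 4.2 The Cost of Type I Error Control

Let $w_*=w\wedge1$ and $q=\alpha/2$ in part (i), and let $w_*=\bar w$ in part (ii). We show that $\mathcal M\gtrsim T\alpha w_*$.

Take $g=0$ on $\Omega_2$. This determines $p_0$ and $\rho$. Put $R=\rho\vee w_*^{1/\beta}\le1$ and $v=c_1w_*$, for a small constant $c_1\le(c_0/2)\wedge(1/32)$. Define $\rho'$ by $(1+v)P_0(y<\rho')=\alpha$. This completes the pair $(p_0,p_1)$. In part (i), $p_0\lesssim\alpha$ on $\Omega_1$, so $\rho'\gtrsim1$.

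The second pair is $(p_0',p_1)$, where
$$p_0'=p_0\{1+v\chi(y/R)\}-\eta\omega_3,\qquad\eta=v\int p_0\,\chi(y/R)\le1/32.$$
Its Hölder norm is bounded because $v\le R^\beta$, and $p_0'\ge q$. Let $r'=p_1/p_0'$ and $\tau'=\tau b(\rho')/(1+v)$, so that $\tau'\ge\tau(1-v)$. We compare $r'$ with $\tau'$ on three regions.

- On $\{y\le2R\}$, $r'-\tau'=\tau(b(y)-b(\rho'))/(1+v)$.
- On $\{y>2R\}\setminus\Omega_3$, (11) gives $1-g\ge c_0R^\beta\ge2v$. Hence $\tau'-r'\ge\tau(1-g)/2$.
- On $\Omega_3$, $r'\le2\tau/3$.

Thus $P_0'(r'>\tau')=P_0'(y<\rho')=\alpha$, and (12) gives the margin assumption at $\tau'$. Also $r'\le5\tau/4$. Both pairs belong to the model.

Suppose that $P_0(G)\le\alpha$ and $\mathcal E(G)\le\tau\alpha v/8$ for the first pair. By (4),
$$\alpha-P_0(G)\le\frac{\alpha v}8,\qquad P_0(G\cap\{y>2R\})\le\frac\alpha{16},\qquad P_0(G\cap\Omega_3)\le\frac{\alpha v}4.$$
Therefore
$$P_0'(G)\ge P_0(G)+vP_0(G\cap\{y\le2R\})-\frac\eta{\lambda_3}P_0(G\cap\Omega_3)\ge\alpha+\alpha v\Big(-\frac18+\frac{13}{16}-\frac1{16}\Big)>\alpha.$$
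So a region that is nearly optimal for the first pair violates the constraint for the second.

If a procedure achieved $x\le\tau\alpha v/8$ in Definition 1, the Bretagnolle-Huber inequality for the event $\{P_0'(\hat G)>\alpha\}$ would give
$$\mathrm{KL}\ge\log\frac1{12\delta}\ge\Lambda/6,$$
where we used $\delta\le1/20$. On the other hand, bounding KL by the chi-square divergence gives $\mathrm{KL}\le18nv^2P_0(y<3R)$. The last probability is $\lesssim\alpha$ in part (i) and $\lesssim\alpha+w_*^{d/\beta}$ in part (ii). By the definition of $w_*$, $\mathrm{KL}\lesssim c_1^2\Lambda$ in both parts. This is a contradiction for small $c_1$.

### 4.3 The Cost of Estimating the Densities

Fix a class $i\in\{0,1\}$, and put $n_0=2n$, $n_1=m$, $q_0=q$ and $q_1=Tq$. For $0<u\le1/4$ let $h=(q_iu)^{1/\beta_i}$. Take integers $J\ge1$ and $K\ge16$ such that
$$R:=3h\lceil(JK)^{1/d}\rceil\le1/(15\sqrt d).\tag{15}$$
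The cube centered at $z_2$ with half-side $R$ contains $JK$ disjoint open balls of radius $3h$. Denote their centers by $x_{jk}$, for $j\le J$ and $k\le K$. The function
$$\Pi(x)=\chi(30|x-z_2|)\Big(1-\frac1d\sum_{l=1}^d(|x_l-z_{2,l}|-R)_+^\beta\Big)$$
has bounded $\beta$-norm and equals 1 on this cube.

For $\sigma\in\{1,\dots,K\}^J$, define on $\Omega_2$
$$g_\sigma(x)=(1-u)\Pi(x)+u\sum_{j=1}^Jb_{\rho_1,\rho_1}\big(|x-x_{j\sigma_j}|/h\big),$$
where $\rho_1=1$ unless stated otherwise. One ball in each group of $K$ is *raised*. Call the concentric ball of radius $\rho_1h$ the *core* of a ball. Within $\Omega_2$, $g_\sigma>1$ exactly on the raised cores.

If $i=1$, keep $p_0=q$ on $\Omega_2$. If $i=0$, replace it by $q(1-u)/g_\sigma\in[2q/3,q]$ on the raised balls. By translation invariance, $\alpha_2,\rho,\lambda_1,\lambda_3$ and $\tau$ do not depend on $\sigma$. Hence only $p_i$ depends on $\sigma$.

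The perturbations of $p_i$ have disjoint supports, amplitude of order $q_iu=h^{\beta_i}$ and width of order $h$. The Hölder norms are therefore bounded. By (12) and the form of $\Pi$,
$$P_0(\Omega_2\cap\{|g_\sigma-1|\le z\})\lesssim\begin{cases}qJh^d(z/u)^\gamma,&z<u,\\ q\,(JKh^d+z^{d/\beta}),&u\le z<1/2.\end{cases}\tag{16}$$
If two indices $\sigma$ differ in one coordinate, the chi-square bound shows that the laws of the data satisfy
$$\mathrm{KL}\lesssim n_iq_iu^2h^d=\frac{n_i}{q_i}(q_iu)^{1/s_i}.\tag{17}$$

Suppose this divergence is at most $\frac14\log K$. Put the uniform prior on $\sigma$, and apply Fano's inequality to each coordinate conditionally on the others. Any estimator of $\sigma$ then errs in at least $J/2$ coordinates on average. So for some $\sigma$, it errs in at least $J/4$ coordinates with probability at least $1/3>3\delta$.

Given $\hat G$, let $\hat\sigma_j$ index a core in group $j$ whose intersection with $\hat G$ has the largest volume. If $\hat\sigma_j\ne\sigma_j$, then $\hat G$ either misses half of the raised core or contains half of an unraised core. For $\rho_1=1$, either event contributes $\gtrsim\tau quh^d$ to $D(\hat G)$, by (11). Hence, if the pairs belong to the model, (4) gives
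$$\mathcal M\gtrsim TquJh^d.\tag{18}$$

**Parameters for part (i).** With $a_i$ as in (7), take
$$q=a_i/2,\qquad u=c_2\Big(1\wedge\frac{\psi_i}{Ta_i}\Big),\qquad K=16,\qquad J=\lceil c_3h^{-d}\rceil.$$
For small $c_3$ and then small $c_2$, (15) holds. Also $\alpha_2\le q\le\alpha/2$.

By (7), $a_i\le(\psi_i/a_i)^\gamma$, and clearly $a_i\le T^\gamma$. Thus $q\lesssim(Tu)^\gamma$, and (16) implies (14). Moreover $q_iu\lesssim c_2(q_i/n_i)^{s_i}$, so the divergence in (17) is at most $\frac14\log16$ for small $c_2$.

Now (18) gives $\mathcal M(\mathcal A_T)\gtrsim\psi_i\wedge Ta_i$. This equals $\psi_i\wedge T\alpha$, because $\psi_i\le a_i$ whenever $a_i<\alpha$. Taking $i=0,1$ and using Section 4.2 proves (i).

**Parameters for part (ii).** Take $i=0$ if $n\le m$, and $i=1$ otherwise. Put
$$u=c_2t,\qquad J=\Big\lceil\frac{c_3(\alpha\wedge u^\gamma)}{h^d}\Big\rceil,\qquad K=16\vee\Big\lceil\frac{c_3u^\gamma}{Jh^d}\Big\rceil.$$
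Then $JKh^d\le16(c_3u^\gamma+h^d)\lesssim u^\gamma$. For small $c_3$ and $c_2$, (15) holds. Since $\gamma<d/\beta$, (16) implies (14).

Next, with $\theta=(d-\beta\gamma)/(2\beta+d)$,
$$K\gtrsim\frac{u^\gamma}{\alpha+h^d}\gtrsim c_2^\gamma\min\Big\{\frac{N^{-s\gamma}}\alpha,\ N^{\theta/2}\Big\}.$$
It follows that $\ell\lesssim\log(e/c_2)\log K$, with a constant independent of $c_2$. The divergence in (17) is $\lesssim c_2^{1/s}\ell$, which is at most $\frac14\log K$ for small $c_2$. If $\alpha_2\le\alpha$, then (18) gives $\mathcal M(\mathcal B_\mu)\gtrsim t(\alpha\wedge t^\gamma)$.

It remains to treat $\alpha_2>\alpha$. This forces $J=1$, since otherwise $Jh^d\le2c_3\alpha$ and $\alpha_2\le\alpha$ for small $c_3$. Decrease $\rho_1$ until $\alpha_2=\alpha$, and set $g=0$ on $\Omega_1$ and $\lambda_1=0$. The properties listed in Section 4.1 and the bounds (16) and (17) remain valid.

Let $\hat\sigma$ now index a ball of radius $3h$ whose intersection with $\hat G$ has the largest volume. We have $p_0\le q$ on the raised ball and $p_0=q$ on the others. So if $\hat\sigma\ne\sigma$ and $P_0(\hat G)\le\alpha$, the part of $\hat G$ in the raised ball has $P_0$-mass at most $\alpha/2$. Outside that ball $r\le\tau(1-u)$. By (4),
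$$\mathcal E(\hat G)\ge\tau u\big(P_0(\hat G)-\alpha/2\big)_++\tau\big(\alpha-P_0(\hat G)\big)\ge\tau u\alpha/2\gtrsim t\alpha.$$
By Fano's inequality, $\hat\sigma\ne\sigma$ with probability at least $1/2$ for some $\sigma$. Hence $\mathcal M(\mathcal B_\mu)\gtrsim t\alpha$. Together with Section 4.2, this proves (ii) and completes the proof of Theorem 3. ∎

## Appendix A. Technical Lemmas

Lemma 2 bounds the error of one density estimator on all sets at once, in terms of their probability. Patschkowski and Rohde (2016) obtained pointwise rates that improve in this way where the density is small, for $\beta\le2$ and up to logarithms. The integrated bound below holds for every $\beta$ and has no logarithm. Its proof combines penalized likelihood over nets (Barron and Cover, 1991) with a selection step in the spirit of Lepskii (1991).

**Lemma 2.** *Let $I\subset(0,\infty)$ be a compact interval, and let $X_1,\dots,X_n$, $n\ge4$, be i.i.d. with law $P$ and density $p$. There is a positive continuous estimator $\hat p$, depending only on the data, $I$ and $L$, with the following property. If $\|p\|_\beta\le L$ for some $\beta\in I$, then with probability at least $1-1/(2n)$,*
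$$\int_A|\hat p-p|\lesssim\Big(\frac{P(A)}n\Big)^{\beta/(2\beta+d)}+n^{-\beta/(\beta+d)}\quad\text{for all measurable }A.$$

**Proof.** Let $q$ range over the powers of 2 in $[1/n,1]$. Let $\beta'$ range over the points of $I$ for which $s(\beta')-s(\min I)$ is an integer multiple of $1/\log n$. Each grid has at most $n$ points. Put $e_{q,\beta'}=(q/n)^{s(\beta')}$.

Let $\mathcal F_{q,\beta'}$ be a minimal sup-norm $e_{q,\beta'}$-net, consisting of densities, of the densities with $\|f\|_{\beta'}\le dL$. By the Kolmogorov-Tikhomirov theorem, a ball for $\|\cdot\|_{\beta'}$ has sup-norm $\epsilon$-entropy $\lesssim\epsilon^{-d/\beta'}$. The constant is uniform over $I$ (van der Vaart and Wellner, 1996, Theorem 2.7.1 and its proof). Thus
$$\log|\mathcal F_{q,\beta'}|\lesssim(n/q)^{d/(2\beta'+d)}=ne_{q,\beta'}^2/q.$$

Define
$$H_q^2(f,f')=\int\big(\sqrt{f+q}-\sqrt{f'+q}\big)^2,\qquad\mathcal L_q(f)=\sum_{j=1}^n\log(f(X_j)+q)+nq\int\log(f+q).$$
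For each $q$, let $\hat p_q$ be the function that maximizes $\mathcal L_q(f)-2\log|\mathcal F_{q,\beta'}|$ over all $\beta'$ and $f\in\mathcal F_{q,\beta'}$.

For a density $f$ and a real $z$, the inequality $\log x\le x-1$ gives
$$\log\mathbb E\,e^{z(\mathcal L_q(f)-\mathcal L_q(p))}\le n\int(p+q)\Big[\Big(\frac{f+q}{p+q}\Big)^z-1\Big].$$
The right side equals $-nH_q^2(f,p)/2$ when $z=1/2$. When $z=-1$ it equals $n\int(f-p)^2/(f+q)\le n\|f-p\|_\infty^2/q$.

Let $\beta^\circ$ be the largest grid point not exceeding $\beta$. Then $\|p\|_{\beta^\circ}\le dL$, so for each $q$ some $f_q\in\mathcal F_{q,\beta^\circ}$ lies within $e_{q,\beta^\circ}$ of $p$. Put $x=\log(4n^3)$. By Markov's inequality and a union bound, with probability at least $1-1/(2n)$, for all $q$, $\beta'$ and $f\in\mathcal F_{q,\beta'}$,
$$\mathcal L_q(f)-\mathcal L_q(p)\le-nH_q^2(f,p)+2\log|\mathcal F_{q,\beta'}|+2x,$$
$$\mathcal L_q(p)-\mathcal L_q(f_q)\le ne_{q,\beta^\circ}^2/q+x.$$
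On this event, the definition of $\hat p_q$ implies
$$nH_q^2(\hat p_q,p)\le2\log|\mathcal F_{q,\beta^\circ}|+ne_{q,\beta^\circ}^2/q+3x.$$
Since $x\lesssim n^{d/(2\max I+d)}$, there is a constant $C_1=C_1(I,L,d)$ such that $H_q(\hat p_q,p)\le C_1e_{q,\beta^\circ}/\sqrt q$ for all $q$.

We now merge these estimators. Fix a countable family that is sup-norm dense among the positive continuous functions. Let $\hat\beta$ be the largest grid point for which some member $f$ satisfies
$$H_q(f,\hat p_q)\le2C_1e_{q,\hat\beta}/\sqrt q\quad\text{for all }q.$$
Let $\hat p$ be the first such member, and put $\hat p=1$ if no grid point qualifies.

On the event above, any member close enough to $p$ shows that $\hat\beta\ge\beta^\circ$. The radii $e_{q,\beta'}$ decrease in $\beta'$. Also $e_{q,\beta^\circ}\lesssim(q/n)^{s(\beta)}$, because $n/q\le n^2$ and $s(\beta)-s(\beta^\circ)\le1/\log n$. The triangle inequality gives
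$$H_q(\hat p,p)\lesssim(q/n)^{s(\beta)}/\sqrt q\quad\text{for all }q.$$

Given $A$, take the smallest grid value $q\ge P(A)\vee n^{-\beta/(\beta+d)}$. Then $(q/n)^{s(\beta)}\le q$. By the Cauchy-Schwarz inequality,
$$\int_A|\hat p-p|\le H_q(\hat p,p)\Big(2\sqrt{P(A)+q}+H_q(\hat p,p)\Big)\lesssim(q/n)^{s(\beta)}.$$
Since $q\le2(P(A)\vee n^{-\beta/(\beta+d)})$, the lemma follows. ∎

The last lemma is a standard deviation bound for piecewise polynomial projection estimators.

**Lemma 3.** *Let $p$ be a density with $\|p\|_\beta\le L$, let $1\le\ell\le N$, and put $t=(\ell/N)^{s(\beta)}$. Partition $[0,1]^d$ into cubes of side $h$, where $1/h=\lceil(N/\ell)^{1/(2\beta+d)}\rceil$. On each cube $Q$, take an $L^2(Q)$-orthonormal basis $(\varphi_k)$ of the polynomials of degree at most $\lfloor\beta\rfloor$. Given $N$ i.i.d. points from $p$, set*
$$\hat p(x)=\frac1N\sum_{X_j\in Q}\sum_k\varphi_k(X_j)\varphi_k(x),\qquad x\in Q.$$
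*There is $A_0=A_0(\beta,L,d)$ such that, for every $Q$ and $y\ge1$,*
$$\mathbb P\Big(\sup_Q|\hat p-p|>A_0ty\Big)\le\tfrac12e^{-\ell y}.$$
*The same holds if the points form a Poisson process with intensity $Np$.*

**Proof.** By scaling, $|\varphi_k|\lesssim h^{-d/2}$, so the projection is bounded in sup norm. It reproduces the Taylor polynomial of $p$, and hence $\sup_Q|\mathbb E\hat p-p|\lesssim h^\beta\le t$.

The function $h^{-d/2}\varphi_k\mathbb 1_Q$ has sup norm and second moment $\lesssim h^{-d}$. Also $Nh^dt^2\gtrsim\ell$ and $t\le1$. Bernstein's inequality holds in the same form for both sampling schemes. For $z\ge1$, it bounds the probability that $N^{-1}h^{-d/2}\sum_{X_j\in Q}\varphi_k(X_j)$ deviates from its mean by more than $zt$ by
$$2\exp\Big(-\frac{cNh^dz^2t^2}{1+zt}\Big)\le2e^{-c'\ell z}.$$
Sum over the boundedly many indices $k$, and take $z$ to be a large constant multiple of $y$. ∎
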